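\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}

\begin{document}

\title{Integrality of a Decision Tree Formulation via Randomized Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimal decision trees for categorical data can be computed with an integer program of G\"unl\"uk, Kalagnanam, Li, Menickelly and Scheinberg. Their main theorem says that its extreme points remain integral when integrality is imposed only on the feature variables at nodes that are not adjacent to a leaf. In this paper we give a short proof. We read a fractional solution as a random decision tree and show that the solution is the expectation of a random integral one. The only fact needed about the relaxed nodes is that no two of them lie on the same root-to-leaf path.

\medskip\noindent
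\textbf{Keywords:} Decision Trees $\cdot$ Integer Programming $\cdot$ Randomized Rounding
\end{abstract}

\section{Introduction}

A small decision tree is a classifier that a person can inspect and apply by hand. Greedy methods need not find the most accurate tree of a given size, and integer programming is one way to find it. A natural model has a binary variable for each sample and each leaf, so it is useful to know which integrality requirements can be dropped.

G\"unl\"uk, Kalagnanam, Li, Menickelly and Scheinberg \cite[Proposition~3]{GKLMS} address this question for their formulation. They show that every extreme point is integral even if the routing variables, the group variables, and the feature variables at nodes adjacent to leaves are all continuous. Their proof is by contradiction and uses four successive perturbations of a fractional extreme point. The first moves the group variables at an upper node. The other three take place at a node adjacent to leaves. They move a routing variable, then a feature variable together with the routing variables, and finally two group variables together with both of the other families.

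In this paper we replace these steps by one construction, which treats all nodes alike. We use the branching variables as probabilities to draw a tree. The probability that a sample reaches a leaf is the \emph{product} of its branching probabilities along the path, while the formulation bounds the routing variable by their \emph{minimum}. When at most one of these numbers is fractional, the product and the minimum are equal, and the theorem follows.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:setting} fixes the notation. Section~\ref{sec:ip} states the formulation, proves the theorem, and shows that the condition on the relaxed nodes is necessary.

\section{Related Work}\label{sec:related}

Integer models for optimal trees include those of Bertsimas and Dunn \cite{BD} and of Aghaei, G\'omez and Vayanos \cite{AGV}. The model studied here, its variants and its notation are all from \cite{GKLMS}. The proof given there is the only earlier proof of the theorem that we know of.

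More recently, integrality has been established for other formulations. Organ, Kay{\i}\c{s} and Khaniyev \cite{OKK} use total unimodularity for a model of depth two. Tu and Fan \cite{TF} use junction-tree consistency to reach arbitrary depth, with a variable for each configuration of decisions along a path. Neither model has routing variables for the samples. Closer in method, Hu, Chen and Allen \cite{HCA} decompose fractional points into integral ones for a set-packing and set-partitioning model, in the case of depth one and a single feature. These results concern different polyhedra, and we do not use them.

Our technique is a classical one. Randomized rounding is due to Raghavan and Thompson \cite{RT}, and Bertsimas, Teo and Vohra \cite{BTV} use dependent rounding to prove that several well-known polyhedra are integral. Choosing one alternative and rescaling its variables by its weight is the idea behind the convex hull of a disjunction \cite{Balas}. The product formula for reaching a leaf is standard for randomized trees; see, for example, \cite{BCMR}. Our contribution is the observation that these ideas give the theorem of \cite{GKLMS} directly. The proofs below invoke no outside result.

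\section{Setting}\label{sec:setting}

The binary features form a finite set $J$, which is partitioned into nonempty groups $J(g)$, $g\in G$. We write $g(j)$ for the group of feature $j$. Each sample $i$ in a finite set $I$ has a vector $a^i\in\{0,1\}^J$ with exactly one $1$ in each group.

The topology is a fixed binary tree with decision nodes $K\neq\emptyset$ and leaves $B$. The path from the root to leaf $b$ turns left at the nodes in $K^L(b)$ and right at those in $K^R(b)$. A \emph{decision tree} selects at each decision node one group and a subset, possibly empty, of the features of that group. A sample branches left if it has a selected feature, and right otherwise. It therefore reaches exactly one leaf.

A set $A\subseteq K$ is an \emph{antichain} if each root-to-leaf path contains at most one node of $A$. In the topologies of \cite{GKLMS}, the two children of a decision node are either both leaves or both decision nodes. For these topologies, the decision nodes adjacent to leaves form an antichain.

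\section{Integer Programming Formulation}\label{sec:ip}

We first recall the constraints and prove the theorem for the part shared by all versions of the model. We then check that the proof carries over to each version.

\subsection{The basic formulation}

The variables $v^k_g$ and $z^k_j$ record the selection of group $g$ and feature $j$ at node $k$, and $c^i_b$ assigns sample $i$ to leaf $b$. With
\[
L(i,k)=\sum_{j\in J}a^i_jz^k_j
\qquad\text{and}\qquad
R(i,k)=1-L(i,k),
\]
the constraints are
\begin{align}
\sum_{g\in G}v^k_g&=1 &&\forall k\in K,\label{group}\\
0\le z^k_j&\le v^k_{g(j)} &&\forall k\in K,\ j\in J,\label{feature}\\
0\le c^i_b&\le L(i,k) &&\forall i\in I,\ b\in B,\ k\in K^L(b),\label{left}\\
0\le c^i_b&\le R(i,k) &&\forall i\in I,\ b\in B,\ k\in K^R(b).\label{right}
\end{align}
The objective is a weighted count of correctly classified samples and plays no part below.

As a sample has one feature in each group, \eqref{group} and \eqref{feature} give $0\le L(i,k)\le\sum_g v^k_g=1$. The $0/1$ solutions of \eqref{group}--\eqref{feature} are exactly the decision trees, and for these $L(i,k)$ is the indicator that sample $i$ branches left at $k$. For a given decision tree, a $0/1$ vector $c$ thus satisfies \eqref{left}--\eqref{right} if and only if $c^i_b=0$ whenever sample $i$ does not reach $b$.

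\subsection{Relaxing the binary variables}\label{sec:relax}

For $A\subseteq K$, let $P_A$ be the set of real solutions of \eqref{group}--\eqref{right} with $z^k_j\in\{0,1\}$ for all $k\notin A$ and $j\in J$. No other variable is required to be integral.

\begin{prop}\label{main}
If $A$ is an antichain, then every point of $P_A$ is a convex combination of $0/1$ points of $P_A$.
\end{prop}

\begin{proof}
Let $(v,z,c)\in P_A$. Independently at each node $k$, select one group, taking $g$ with probability $v^k_g$, and then select each feature $j$ of that group with probability $z^k_j/v^k_g$. This gives a random decision tree $(\hat v,\hat z)$ with expectation $(v,z)$. By linearity, sample $i$ branches left at $k$ with probability $L(i,k)$. By independence, it reaches leaf $b$ with probability
\[
p^i_b=\prod_{k\in K^L(b)}L(i,k)\prod_{k\in K^R(b)}R(i,k).
\]
The factors lie in $[0,1]$, and those with $k\notin A$ are integers. At most one factor is therefore fractional, so the product equals its smallest factor. Hence \eqref{left}--\eqref{right} give $0\le c^i_b\le p^i_b$.

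Now, when sample $i$ reaches leaf $b$, set $\hat c^i_b=1$ with probability $c^i_b/p^i_b$. In all other cases set $\hat c^i_b=0$. Then $(\hat v,\hat z,\hat c)$ is a random $0/1$ point of $P_A$ with expectation $(v,z,c)$, and this expectation is the required convex combination.
\end{proof}

Each ratio in the proof is used only on an event whose probability is its denominator, so no division by zero occurs. If the denominator is zero, the variable in the numerator and its rounding are both zero.

An \emph{extreme point} of a feasible set is a feasible point that is not a convex combination of other feasible points. Proposition~\ref{main} shows in particular that the extreme points of $P_A$ are integral.

\subsection{Variants of the model}

The first formulation in \cite{GKLMS} also contains the equations
\begin{equation}\label{one}
\sum_{b\in B}c^i_b=1\qquad\forall i\in I.
\end{equation}
Its refinements drop these equations, delete some of the $c$ variables, and strengthen the upper bounds in \eqref{left}--\eqref{right} to
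\begin{equation}\label{strong}
\sum_{b:\,k\in K^L(b)}c^i_b\le L(i,k),\qquad
\sum_{b:\,k\in K^R(b)}c^i_b\le R(i,k)\qquad\forall i\in I,\ k\in K.
\end{equation}
They also break symmetry with \emph{anchor equations} $z^k_j=v^k_{g(j)}$ for certain pairs $(j,k)$. Since $L(i,k)$ and $R(i,k)$ are nonnegative, deleting a $c$ variable is the same as fixing it to zero. One convex combination serves for all of these versions.

\begin{prop}\label{variants}
Let $A$ be an antichain. Restrict $P_A$ by any selection of the following: equations \eqref{one}, inequalities \eqref{strong}, anchor equations, equations $c^i_b=0$, and integrality of further variables. Then every extreme point of the resulting set is integral.
\end{prop}

\begin{proof}
By Proposition~\ref{main}, a feasible point is a convex combination, with positive weights, of $0/1$ points of $P_A$. It suffices to show that these points are feasible too. Each of them assigns a sample to at most one leaf, and so satisfies $\sum_b c^i_b\le1$ and \eqref{strong}. Every other restriction says that an inequality valid for these points is tight: $\sum_b c^i_b\le 1$, or $z^k_j\le v^k_{g(j)}$, or a bound of $0$ or $1$ on a variable. An inequality that is valid for all of the points and tight at their combination is tight at each of them.
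\end{proof}

Taking $A$ to be the set of decision nodes adjacent to leaves gives Proposition~3 of \cite{GKLMS}, for the first formulation as well as its refinements, and with $c$ either continuous or integral.

\subsection{Choosing the relaxed nodes}

The proof of the theorem is now complete. We add an example to show that only antichains can be relaxed for all datasets.

\begin{prop}\label{sharp}
If $A$ is not an antichain, then there is a dataset for which $P_A$ has a fractional extreme point, whether or not \eqref{one} and \eqref{strong} are imposed.
\end{prop}

\begin{proof}
Let $k,k'\in A$, with $k$ a proper ancestor of $k'$. Take two samples and a single group with a single feature. Set every $v$ variable to $1$, and set $z^k=z^{k'}=1/2$. Give the remaining $z$ variables $0/1$ values such that all other ancestors of $k'$ branch towards $k'$. Following only branches of positive probability, we can reach three leaves: one leaf $b_0$ by turning away from $k'$ at $k$, and two leaves $b_1,b_2$ through $k'$. For $i=1,2$, set $c^i_{b_0}=c^i_{b_i}=1/2$, and set the other $c$ variables to zero. This point of $P_A$ satisfies \eqref{one} and \eqref{strong}, and has
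\[
c^1_{b_0}+c^1_{b_1}+c^2_{b_2}=3/2 .
\]
A decision tree sends both samples to the same leaf, so this sum is at most $1$ at every $0/1$ solution. The feasible set is compact, so the sum attains its maximum at an extreme point, which must be fractional.
\end{proof}

The nodes of an antichain are the roots of disjoint subtrees, and each such subtree contains a decision node adjacent to a leaf. The antichain relaxed in \cite{GKLMS} therefore has the largest possible size.

\section{Concluding remarks}

We have derived the integrality theorem of \cite{GKLMS} from one rounding and one identity: a product of numbers in $[0,1]$ equals their minimum if at most one of them is fractional. The argument explains why the last level of decisions can be relaxed, and it applies equally to any other antichain. It is also constructive. The rounding preserves the objective in expectation, so it turns any optimal solution of the partly relaxed model, extreme or not, into an optimal decision tree with probability one.

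\end{document}
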